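# The Exact Speed–Accuracy Frontier of Pursuit Learning Automata When the Two Best Actions Are Nearly Tied

Claude

*Autonomous unpublished manuscript*

Abstract—**A pursuit learning automaton steers by the order of its reward estimates and ignores their values. The hierarchical discretized pursuit nonlinear (HDPN) automaton tunes this principle through its output function, its resolution parameters, and its positioning of the actions. We determine how much any such tuning can achieve when the gap Δ between the two best reward probabilities tends to zero and the other actions stay fixed. Suppose that the trial period is negligible and that the two best reward probabilities are known only to be centered within √Δ of a level d₀. Then every pursuit automaton with error probability at most δ needs, in the worst case, a mean of (Λ(δ) − o(1))·4d₀(1 − d₀)/Δ² iterations, where Λ is an explicit function. A new epsilon-optimal automaton attains this bound for every δ in (0, 1/2). It has a flat output function and resets its counter whenever the leading action changes. The ratio of the bound to the cost of Wald's test tends to 4/π at low accuracy and to 4 at high accuracy.**

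Index Terms—**Pursuit learning algorithm, output function, lower bound, reset automaton, Brownian meander, Parisian stopping time**

## I. Introduction

A learning automaton repeatedly selects one of $r$ actions, is rewarded or penalized, and finally converges to one action. It is judged by its probability of converging to a wrong action and by its mean number of iterations. A pursuit automaton [1], [2] keeps the empirical reward frequency of every action and moves probability toward the *leader*, the action with the highest estimate.

Papadimitriou's HDPN automaton [3] joins two-action discretized pursuit automata in a tree. It uses a nearly flat nonlinear output function, halves the resolution at each level, and positions the actions according to a trial period. In the simulations of [3], it needs far fewer iterations than the discretized pursuit automaton (DPA) of [2] at equal accuracy. Later schemes use the whole ranking of the estimates [4], other hierarchies [5], or other orderings of the leaves [6]. Their theory consists mainly of epsilon-optimality proofs and sufficient bounds on the convergence time [7], [8]. Such results do not show where the sequence of improvements must end.

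Exact limits are known for procedures that may use all of the data. Examples are the optimality of Wald's test [9], its form for two normal populations with adaptive sampling [10], and the high-confidence complexity of best arm identification [11]. Fixed-sample tests are compared with Wald's test in [12]. These limits do not account for the information that a pursuit automaton discards. We know of no earlier bound that is exact for pursuit automata at a prescribed accuracy.

In this paper we obtain such a bound, together with an automaton that attains it. The result is asymptotic and concerns environments in which exactly two actions are nearly tied for first place. It holds for every fixed $r$ and every accuracy. It covers all output functions, transition functions, trees, resolutions, and positioning algorithms that follow a negligible trial period.

Two ingredients are borrowed. The statistic and the information clock that we use are those of Robbins and Siegmund [10]. The law of a Brownian motion given the history of its sign is classical [13], and the stopping time that turns out to be optimal is the Parisian time of [14]. The main new step is to show that *every* pursuit automaton stops with evidence distributed as a mixture of Rayleigh laws (Lemma 6).

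Section II presents the new automaton, and Section III defines the class of its competitors. Section IV states the optimality theorems. Section V makes comparisons with the HDPN and with classical tests, and Section VI concludes. The proofs are in the Appendix.

## II. The Reset Pursuit Learning Automaton

### A. The Learning Algorithm

The automaton has one integer parameter $D\ge3$. Ties for the lead go to the lowest index.

*Step 1:* For $Z=\lceil\sqrt D\rceil$ rounds, select every action once per round, and note the leader after each round.

*Step 2:* Form a pair from the last two distinct leaders. If there has been only one leader, add any other action. Set a counter to 0.

*Step 3:* Select each action of the pair once. If the leader is the same as before this round, add 1 to the counter. Otherwise reset the counter to 0.

*Step 4:* If the counter equals $D$, or Step 3 has been executed $\lceil D\ln D\rceil$ times, converge to the leader. Otherwise return to Step 3.

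### B. The Output Function

Suppose that an HDPN subautomaton has covered a fraction $s$ of the way from its middle state to an end state. It then gives the other branch probability $(1-s)^\gamma/2$. The linear scheme has $\gamma=1$, whereas [3] takes $\gamma=0.01$. Step 3 goes all the way to a flat output function: the two actions are selected equally often until convergence. Theorem 1 shows that an asymptotically equal split is necessary for optimality.

### C. The Transition Function

A discretized subautomaton is an up-down counter, so it keeps credit for leads that have since been lost. Informally, this credit is worthless. When the lead changes, the two estimates are almost equal, and the data favor neither action. The new automaton therefore remembers only the age of the current lead.

## III. Formal Definitions

*Pursuit automata.* A pursuit automaton starts with a trial period of $Z\ge1$ rounds, each of which selects $a_1,\dots,a_r$ in turn. Its controller may inspect all the responses of this period. The remaining time is divided into *epochs*. Before each epoch, the controller either converges to an action or issues a probability vector, from which the actions of the epoch are drawn independently. After the epoch it receives a report. There are two types of automata.

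1) *Reward-penalty type:* An epoch is one iteration. The report is the selected action and the complete ranking of the estimates.

2) *Reward-inaction type:* An epoch ends with its first reward. The report is the set of leaders just before and just after that reward.

The controller's decisions are arbitrary measurable functions of the trial responses, the earlier reports, and a random seed. Its memory is unlimited. We write $\tau$ for the total number of iterations until convergence.

The HDPN and the DPA are of the second type, however their design features are chosen. The automaton of Section II is of the first type. So are the generalized pursuit schemes of [4], stopped by any rule based on their probability vectors.

*Environments.* Fix $r\ge2$, $d_0\in(0,1)$, and $d_3,\dots,d_r\in(0,d_0)$. Put $\sigma^2=d_0(1-d_0)$ and $d_*=\min\{d_0,d_3,\dots,d_r\}$. Let $\mathcal E_\Delta$ consist of all relabelings of the environments $(d_1,\dots,d_r)$ with

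$$d_1=d+\theta\Delta/2,\qquad d_2=d-\theta\Delta/2,\qquad \theta=\pm1,\qquad |d-d_0|\le\sqrt\Delta. \tag{1}$$

We call $a_1,a_2$ the *contenders* and the other actions *outsiders*. The automaton may depend on $\Delta,d_0,d_3,\dots,d_r$. Its error and its normalized time are

$$\mathrm{err}_\Delta=\sup_{\mathcal E_\Delta}\Pr\{\text{no convergence to the optimal action}\},\qquad T_\Delta=\frac{\Delta^2}{4\sigma^2}\sup_{\mathcal E_\Delta}E\tau .$$

*The frontier.* Let $R$ be a Rayleigh variable, so that $\Pr\{R>y\}=e^{-y^2/2}$ for $y\ge0$. For $z\ge0$, put $J(z)=\int_0^ze^{-u^2/2}du$. Integration by parts gives

$$C(z):=E\cosh(zR)=1+ze^{z^2/2}J(z),\qquad S(z):=E\sinh(zR)=\sqrt{\pi/2}\;ze^{z^2/2}.$$

Define

$$h(z)=\frac{C(z)-S(z)}{2C(z)},\qquad m(z)=\frac{zC'(z)}{C(z)}=1+z^2-\frac1{C(z)}. \tag{2}$$

By Lemma 1, $h$ decreases strictly from $1/2$ to 0. The frontier $\Lambda$ is defined by $\Lambda(h(z))=m(z)$, with $\Lambda=0$ on $[1/2,1]$.

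## IV. Proof of Optimality

**Theorem 1:** Let $0<\delta<1/2$. Consider any family of pursuit automata, indexed by $\Delta\to0$, with $Z=o(\Delta^{-2})$ and $\limsup\mathrm{err}_\Delta\le\delta$. Then

$$\liminf_{\Delta\to0}T_\Delta\ge\Lambda(\delta).$$

Suppose further that $T_\Delta\to\Lambda(\delta)$, and let $N_1,N_2$ be the numbers of selections of the contenders. Then $\tau-N_1-N_2$ and $(N_1-N_2)^2/(N_1+N_2)$ have mean $o(\Delta^{-2})$ when $\theta$ is uniform and $d$ has the symmetric triangular density on the interval in (1).

**Theorem 2:** Let $z>0$. If $\Delta\to0$ and $D\Delta^2/(2\sigma^2)\to z^2$, then the reset pursuit automaton satisfies

$$\mathrm{err}_\Delta\to h(z),\qquad T_\Delta\to m(z)=\Lambda(h(z)).$$

It is also epsilon-optimal in every stationary environment with a unique optimal action.

*Proof:* Both theorems are proved in the Appendix.

Thus $\Lambda$ is the exact frontier. The new automaton uses neither $\Delta$ nor $d_0$. Every $D$ of order $\Delta^{-2}$ places it on the frontier, and the value of $D$ only selects the point.

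## V. Comparison with Other Schemes

In the same units, a fixed-sample comparison of two actions has limiting cost $\Phi^{-1}(\delta)^2$, where $\Phi$ is the standard normal distribution function. Wald's test, which uses the values of the estimates, has limiting cost

$$\Lambda_W(\delta)=\left(\tfrac12-\delta\right)\ln\frac{1-\delta}{\delta}$$

(see [12] for these Brownian formulas). Table I evaluates the three expressions. By Lemma 1, $\Lambda/\Lambda_W$ tends to $4/\pi$ as $\delta\to1/2$ and to 4 as $\delta\to0$.

TABLE I
LIMITING MEAN NUMBER OF ITERATIONS, IN UNITS OF $4\sigma^2/\Delta^2$

| $z$ | ACCURACY | WALD | BEST PURSUIT AUTOMATON | FIXED SAMPLE |
|---|---|---|---|---|
| 1 | 0.9286 | 1.10 | 1.59 | 2.15 |
| 1.5 | 0.9812 | 1.90 | 3.08 | 4.32 |
| 2 | 0.9958 | 2.71 | 4.95 | 6.94 |
| 3 | 0.99987 | 4.48 | 10.00 | 13.38 |

With many actions and high accuracy, the HDPN is far from the frontier.

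**Theorem 3:** Let $r$ be a power of two. Consider the HDPN with fixed $Z$, fixed $\gamma\in(0,1]$, any positioning algorithm, and top resolution $n\sim L/\Delta^2$, halved at each level. Let $\delta_L$ and $T_L$ be the lower limits of $\mathrm{err}_\Delta$ and $T_\Delta$ as $\Delta\to0$. Then, as $L\to\infty$,

$$\Lambda(\delta_L)\le\left(\frac{4d_0}{r\,d_*}+o(1)\right)T_L .$$

In this regime, the reset automaton is therefore faster at equal accuracy by a factor of at least $rd_*/(4d_0)-o(1)$.

## VI. Conclusion

When two actions are nearly tied for first place, the best worst-case tradeoff available to pursuit automata with a negligible trial period is the curve (2). A flat output function and a resetting counter attain it. To do better, an automaton must use more than the reports of Section III, for example the distance between its estimates. The theorems do not cover near ties among three or more actions, or automata tuned to the exact value of $d$ in (1).

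## Appendix

**Lemma 1:** The function $h$ decreases strictly from $1/2$ to 0, and $\Lambda$ is continuous, decreasing, and convex on $(0,1/2]$. Moreover, $\Lambda(\delta)\sim\frac4\pi(1-2\delta)^2$ as $\delta\uparrow1/2$, and $\Lambda(\delta)\sim2\ln(1/\delta)$ as $\delta\to0$.

*Proof:* Differentiation gives $zC'=(1+z^2)C-1$ and $zS'=(1+z^2)S$. Hence $h'=-\sqrt{\pi/8}\,e^{z^2/2}/C^2$ and $m'=2z+C'/C^2$, so that

$$-\sqrt{\pi/8}\;\frac{m'}{h'}=2zC\cdot\left(Ce^{-z^2/2}\right)+\left[(1+z^2)J+ze^{-z^2/2}\right].$$

The derivative of $Ce^{-z^2/2}$ is $J\ge0$, and that of the bracket is $2zJ+2e^{-z^2/2}>0$. So the slope $m'/h'$ of $\Lambda$ decreases in $z$, and hence increases in $\delta$.

As $z\to0$, we have $1-2h\sim\sqrt{\pi/2}\,z$ and $m\sim2z^2$. As $z\to\infty$, we have $C-S=Ee^{-zR}\sim z^{-2}$, so $\ln(1/h)\sim z^2/2$, while $m\sim z^2$. ∎

**Lemma 2:** Let $Y$ be the value at time $a\ge0$ of a Brownian motion started at $\eta>0$ and conditioned to have no zero in $[0,a]$. Then $|Ef(Y)-Ef(\sqrt aR)|\le\eta$ for every 1-Lipschitz $f$.

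*Proof:* The case $a=0$ is clear. Otherwise, let $\varphi_a$ be the centered normal density of variance $a$. By reflection, for $y\ge0$,

$$\Pr\{Y>y\}=\frac{\int_{-\eta}^{\eta}\varphi_a(y+s)\,ds}{\int_{-\eta}^{\eta}\varphi_a(s)\,ds}\ge e^{-y^2/(2a)},$$

because $\varphi_a(y+s)+\varphi_a(y-s)\ge2\varphi_a(s)e^{-y^2/(2a)}$. So the variables can be coupled with $Y\ge\sqrt aR$, and it suffices to show that $EY\le\sqrt{\pi a/2}+\eta$.

Put $u=\eta/\sqrt a$. The conditioning event has probability $p=\sqrt{2/\pi}\,J(u)$, and optional stopping gives $EY=\eta/p$. The required inequality becomes $u(1-p)\le J(u)$. It holds because $1-p\le e^{-u^2/2}$. ∎

*Setting of Lemmas 3–6.* We consider automata with $Z=o(\Delta^{-2})$ that use at most $K/\Delta^2$ epochs, where $K$ is fixed. Limits are taken as $\Delta\to0$. We write "w.h.p." for "with probability tending to 1," and $o_P(1)$ for a term that tends to 0 in probability.

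Let $\psi$ be the symmetric triangular density on $[d_0-\sqrt\Delta,d_0+\sqrt\Delta]$. It satisfies $\max\psi=\Delta^{-1/2}$ and $\int|\psi'|=2\Delta^{-1/2}$. Draw $d$ from $\psi$. Let $P_\theta$ be the resulting law in environment (1), and let $P$ be the law when $d_1=d_2=d$ instead.

For the analysis, the contenders continue to be selected alternately after time $\tau$. Each iteration of an epoch ends it with probability at least $d_*/2$. Hence $\tau\le3K/(d_*\Delta^2)$ w.h.p.

At time $t\ge2$, let $N_i$ and $W_i$ count the selections and rewards of $a_i$, and let $\nu=N_1+N_2$. Define

$$x_t=\frac{\Delta}{\sigma^2}\,\frac{N_2W_1-N_1W_2}{\nu},\qquad v_t=\frac{\Delta^2}{\sigma^2}\,\frac{N_1N_2}{\nu}.$$

The sign of $x_t$ gives the order of the contenders' estimates. The quantity $N_1N_2/\nu$ is at most $\min\{N_1,N_2\}$, and it is nondecreasing and 1-Lipschitz in each count. Also,

$$\frac{\Delta^2t}{4\sigma^2}=v_t+\frac{\Delta^2}{4\sigma^2}\left[t-\nu+\frac{(N_1-N_2)^2}{\nu}\right]. \tag{3}$$

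**Lemma 3:** Let $G\in[0,1]$ be a function of the seed and of the actions and responses up to $\tau$. For every constant $k>0$,

$$E_\theta G\ge E_P\left[G\min\{k,e^{\theta x_\tau-v_\tau/2}\}\right]-o(1).$$

*Proof:* The probability of a run depends on $(d_1,d_2)$ only through the factor $\mathcal L(d_1,d_2)=\prod_{i\le2}d_i^{W_i}(1-d_i)^{N_i-W_i}$. For each run, translate the variable of integration $d$ by $s=\theta\Delta(N_2-N_1)/(2\nu)$. With $u_1=\theta\Delta N_2/\nu$ and $u_2=-\theta\Delta N_1/\nu$, this gives

$$E_\theta G\ge E_P\left[G\,\frac{\psi(d+s)}{\psi(d)}\,\frac{\mathcal L(d+u_1,d+u_2)}{\mathcal L(d,d)}\right].$$

The first ratio is $1+o_P(1)$, since $|s|\le\Delta$. Under $P$, we have $N_i=O(\Delta^{-2})$ w.h.p., and $\Delta(W_i-N_id)$ is tight by Kolmogorov's inequality. By Taylor's formula, the logarithm of the second ratio is therefore

$$\sum_{i\le2}\left[\frac{u_i(W_i-N_id)}{\sigma^2}-\frac{u_i^2N_i}{2\sigma^2}\right]+o_P(1)=\theta x_\tau-\frac{v_\tau}2+o_P(1).$$

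Truncating the product of the two ratios at $k$ completes the proof. ∎

We next arrange the randomness so that the effect of the outsiders on the reports can be foreseen. Let $\ell=\lceil\ln^2(1/\Delta)\rceil$. An outsider is *young* while it has been selected fewer than $\ell$ times, and *old* afterwards.

Draw independent uniform variables $U_{kj},U'_{kj}$ in advance. The variable $U_{kj}$ picks the $j$th action of epoch $k$ from the current probability vector. If that action is an outsider, $U'_{kj}$ determines its response. Call epoch $k$ *exposed* if one of $U_{k1},\dots,U_{k\ell}$ points to an outsider that is young at the start of the epoch.

Draw also a *tape* of $\ell^4$ independent bits. The first two responses of the run, and the contenders' responses in exposed epochs, are read from the tape while it lasts. All other responses of contenders are *fresh* Bernoulli($d$) variables.

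If the tape bits are Bernoulli($d$), the run has law $P$, since the decision to read a bit does not depend on unread bits. Let $Q$ be the law obtained when they are Bernoulli($d_0$). The total variation distance between $P$ and $Q$ is at most $\ell^4\sqrt\Delta\to0$.

Let $\mathcal F_0$ be generated by the seed, all the $U_{kj}$ and $U'_{kj}$, the outsiders' trial responses, and the tape. Under $Q$ it is independent of $d$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and the first $t$ responses.

Finally, fix $g>0$ with $d_i\le d_0-2g$ for all $i\ge3$. Let $p^k$ be the probability vector of epoch $k$. Put $\lambda(p)=1$ for the reward-penalty type, and $\lambda(p)=1/(d_0(p_1+p_2)+\sum_{i\ge3}d_ip_i)$ for the reward-inaction type.

**Lemma 4:** Under $P$, and hence under $Q$, the following hold w.h.p.

(a) No epoch is longer than $\ell$, and the tape is not exhausted.

(b) Every old outsider always has an estimate below $d_0-g$.

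(c) A contender selected at least $\Delta^{-3/2}$ times always has an estimate within $\Delta^{2/3}$ of $d$. No fraction with denominator below $\ell$ lies within $\Delta^{2/3}$ of $d$.

(d) At the end of every epoch $k$, and for $i=1,2$, the count $N_i$ is within $\Delta^{-7/4}$ of

$$\hat N_i(k)=Z+\sum_{j\le k}p^j_i\,\lambda(p^j).$$

*Proof:* (a) Some epoch is longer than $\ell$ with probability at most $K\Delta^{-2}(1-d_*/2)^\ell\to0$. Let $y_k$ be the mass that $p^k$ gives to young outsiders. The first action of epoch $k$ is a young outsider with conditional probability $y_k$, and this can happen at most $r\ell$ times. Hence $E\sum_ky_k\le r\ell$. Epoch $k$ is exposed with conditional probability at most $\ell y_k$, so the mean number of exposed epochs is at most $r\ell^2$. By Markov's inequality, there are fewer than $\ell^3/2$ of them w.h.p.

(b) This follows from the strong law of large numbers, since $\ell\to\infty$.

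(c) The first claim follows by summing Hoeffding's bound $2\exp(-2j\Delta^{4/3})$ over $j\ge\Delta^{-3/2}$. The second fails with probability at most $2\ell^2\Delta^{2/3}\max\psi\to0$.

(d) Given $d$ and the earlier epochs, the number of selections of $a_i$ in epoch $j$ has mean $p_i^j\lambda(p^j)+O(\sqrt\Delta)$ and bounded variance. The errors in the means add up to $O(\Delta^{-3/2})$. By Doob's inequality, the largest fluctuation is of order $\Delta^{-1}$ in probability. ∎

**Lemma 5:** The law $Q$ can be realized with a Brownian motion $B$, independent of $\mathcal F_0$, and nondecreasing stopping times $s_t$ of the filtration generated by $\mathcal F_0$ and $B$, such that the first $t$ responses are known at time $s_t$. For every constant $K'$,

$$\max_{2\le t\le K'/\Delta^2}\big(|x_t-B(s_t)|+|v_t-s_t|\big)=o_P(1).$$

*Proof:* Suppose that iteration $t\ge3$ selects a contender and receives the response $b_t$. In terms of the counts at time $t-1$, put $\bar b=(W_1+W_2)/\nu$. Put $c_t=\Delta N_2/(\sigma^2(\nu+1))$ if $a_1$ is selected, and $c_t=-\Delta N_1/(\sigma^2(\nu+1))$ if $a_2$ is selected. Then $c_t$ is $\mathcal F_{t-1}$-measurable, and $0<|c_t|\le\Delta/\sigma^2$. Direct calculation gives

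$$x_t-x_{t-1}=c_t(b_t-\bar b),\qquad v_t-v_{t-1}=\sigma^2c_t^2(1+1/\nu). \tag{4}$$

Given $\mathcal F_{t-1}$, a fresh response is a reward with probability $q_t=E[d\mid\mathcal F_{t-1}]=d_0+O(\sqrt\Delta)$. If the past contains $\nu'$ fresh responses with $W'$ rewards, the conditional density of $d$ is proportional to $u^{W'}(1-u)^{\nu'-W'}\psi(u)$. The derivative of $u^{W'+1}(1-u)^{\nu'-W'+1}\psi(u)$ integrates to zero, which gives

$$(\nu'+2)q_t=W'+1+E\left[d(1-d)\psi'(d)/\psi(d)\mid\mathcal F_{t-1}\right].$$

At most $\ell^4$ responses come from the tape. So, at the $(\nu+1)$th selection of a contender,

$$E|q_t-\bar b|\le(\ell^4+1+\Delta^{-1/2})/\nu. \tag{5}$$

Now use Skorokhod's embedding, starting from $s_0=0$. For a fresh response, run $B$ from $s_{t-1}$ to the first time $s_t$ at which its increment equals $c_t(1-q_t)$ or $-c_tq_t$. Set $b_t=1$ in the first case, which has conditional probability $q_t$. At all other iterations, set $s_t=s_{t-1}$. The variable $d$ can be adjoined afterwards with its conditional law.

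By (4) and (5), the mean of $\max|x_t-B(s_t)|$ is $O(\Delta\ell^4+\sqrt\Delta\ln(1/\Delta))$. A fresh step has a duration with conditional mean $c_t^2q_t(1-q_t)$ and second moment $O(\Delta^4)$. By (4) and Doob's inequality, the mean of $\max|v_t-s_t|$ is $O(\sqrt\Delta)$. ∎

**Lemma 6:** Every sequence $\Delta\to0$ has a subsequence along which, under $P$, the pair $(|x_\tau|,v_\tau)$ converges in law to $(Y,V)=(\sqrt AR,V)$. Here $A$ and $V$ are bounded and nonnegative, and $R$ is a Rayleigh variable independent of $(A,V)$. Moreover,

$$E[e^{-V/2}\cosh Y]=1,\qquad E[e^{-V/2}\,V\cosh Y]=E[e^{-V/2}\,Y\sinh Y]. \tag{6}$$

*Proof:* We may work under $Q$.

*Step 1: The identities.* By (3) and Lemma 5, there is a constant $a_*$ with $s_\tau\le a_*$ w.h.p. So $(x_\tau,v_\tau)=(B(\rho),\rho)+o_P(1)$ for the bounded stopping time $\rho=\min\{s_\tau,a_*\}$. Pass to a subsequence on which $(|B(\rho)|,\rho)$ converges in law to some $(Y,V)$.

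Apply optional stopping to the martingales

$$e^{-s/2}\cosh B(s)\qquad\text{and}\qquad e^{-s/2}\big(B(s)\sinh B(s)-s\cosh B(s)\big).$$

The stopped values are uniformly integrable, because $\max_{s\le a_*}|B(s)|$ has all exponential moments. This proves (6).

*Step 2: A forecast of the convergence time.* Fix $\eta>0$. Put $\beta_0=2$ and

$$\alpha_j=\min\{t>\beta_{j-1}:|x_t|\ge\eta\},\qquad\beta_j=\min\{t>\alpha_j:x_tx_{\alpha_j}\le0\}.$$

The events $H_j=\{\alpha_j\le\tau<\beta_j\}$ are disjoint. Off their union, $|x_\tau|<\eta$ for small $\Delta$.

By Lemma 5, $x_t=o_P(1)$ uniformly over the times $t\le\tau$ at which $v_t\le\Delta^2\max\{Z,\Delta^{-3/2}\}/\sigma^2$. So w.h.p., if $\alpha_1\le\tau$, then at time $\alpha_1$ the trial period is over and Lemma 4(c) applies to both contenders. Let $\Gamma$ be the event that this implication and (a)–(d) all hold.

On $\{\alpha_j\le\tau\}$, we simulate the controller onward from time $\alpha_j$, using only $\mathcal F_{\alpha_j}$. In computing its reports, we keep the contenders' estimates frozen at their values at time $\alpha_j$.

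- For the reward-penalty type, $\mathcal F_0$ supplies all the actions and all the outsiders' responses.
- For the reward-inaction type, we ignore old outsiders when finding the leaders. In an unexposed epoch, we leave the young outsiders unchanged. In an exposed epoch, $\mathcal F_0$ supplies every action and response, so we update the young outsiders exactly. If the tape runs out, we read rewards.

On $\Gamma$, this forecast reproduces every report issued before time $\beta_j$. Indeed, until then the contenders keep their order. By (b) and (c), they stay above all old outsiders. By (c), they compare with any estimate of a young outsider as their frozen values do. By (a), the young outsiders are tracked correctly.

The simulated controller converges after some epoch $k_j\le K/\Delta^2$. Let $\hat v_j$ be the value of $v$ at the counts $\hat N_1(k_j),\hat N_2(k_j)$, computed from the past and forecast vectors. Put $A_j=\max\{0,\hat v_j-v_{\alpha_j}\}$, or $A_j=0$ if $\alpha_j$ lies in the trial period. Then $A_j$ is $\mathcal F_{\alpha_j}$-measurable. After enlarging $a_*$, we have $A_j\le a_*-1$.

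Write $\zeta_j=v_{\beta_j}-v_{\alpha_j}$ and $\varepsilon=2\Delta^{1/4}/\sigma^2$. On $\Gamma\cap H_j$ the whole forecast is correct, so (d) gives

$$|v_\tau-v_{\alpha_j}-A_j|\le\varepsilon,\qquad\zeta_j\ge A_j-\varepsilon. \tag{7}$$

On $\Gamma\cap\{\beta_j\le\tau\}$, the forecast vectors are correct up to and including the epoch that contains $\beta_j$. In particular, $k_j$ is not earlier than that epoch. Monotonicity of $v$ and (d) give

$$\zeta_j\le A_j+\varepsilon. \tag{8}$$

*Step 3: One lead.* On $\{\alpha_j\le\tau\}$, put

$$B_j(u)=\eta+\operatorname{sgn}(x_{\alpha_j})\big(B(s_{\alpha_j}+u)-B(s_{\alpha_j})\big).$$

Given $\mathcal F_{\alpha_j}$, this is a Brownian motion started at $\eta$. Let $\zeta'_j$ be its first zero.

The contenders alternate after $\tau$, so $v$ passes any given constant within $O(\Delta^{-2})$ iterations w.h.p. Since $|x_{\alpha_j}|=\eta+O(\Delta)$, Lemma 5 gives

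$$\operatorname{sgn}(x_{\alpha_j})\,x_t=B_j(v_t-v_{\alpha_j})+o_P(1),$$

uniformly over $t\ge\alpha_j$ with $v_t-v_{\alpha_j}\le a_*+1$. The steps of $v$ are $O(\Delta^2)$, and Brownian motion takes negative values immediately after its first zero. Hence $\min\{\zeta_j,a_*\}-\min\{\zeta_j',a_*\}=o_P(1)$.

Given $\mathcal F_{\alpha_j}$, the variable $\zeta'_j$ has a bounded density that depends only on $\eta$. So (7) and (8) show that $H_j$ differs from

$$H'_j=\{\alpha_j\le\tau,\ \zeta'_j>A_j\}$$

by an event of vanishing probability. They also show that, on $H_j$,

$$(|x_\tau|,v_\tau)=(B_j(A_j),\,v_{\alpha_j}+A_j)+o_P(1).$$

Let $f$ be bounded and 1-Lipschitz, and let $R$ be independent of everything else. Apply Lemma 2 on $H'_j$, conditionally on $\mathcal F_{\alpha_j}$, and then return to $H_j$. This yields

$$\Big|E\big[f(|x_\tau|,v_\tau)-f(\sqrt{A_j}R,v_\tau);\,H_j\big]\Big|\le\eta\,Q(H_j)+o(1). \tag{9}$$

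*Step 4: Summation.* Let $A^\eta=A_j$ on $H_j$, and let $A^\eta=0$ off the union of these events. By Lemma 5 and the uniform continuity of $B$ on $[0,a_*]$, the number of $j$ with $\alpha_j\le\tau$ is tight. We may therefore sum (9) to obtain

$$\limsup_{\Delta\to0}\big|Ef(|x_\tau|,v_\tau)-Ef(\sqrt{A^\eta}R,v_\tau)\big|\le\eta.$$

Take a subsequential limit in law of $(A^\eta,v_\tau)$ as $\Delta\to0$. Then take a subsequential limit $(A,V)$ of these limits as $\eta\to0$. We get $Ef(Y,V)=Ef(\sqrt AR,V)$ for all such $f$, with $R$ independent of $(A,V)$. ∎

**Proof of Theorem 1:** We may restrict attention to a sequence along which $T_\Delta$ is bounded. Let $\bar v=(E_{+1}v_\tau+E_{-1}v_\tau)/2$. By (3), both assertions follow once we show that $\liminf\bar v\ge\Lambda(\delta)$.

Force an arbitrary decision after $\lfloor K/\Delta^2\rfloor$ epochs. This does not increase $v_\tau$. By Markov's inequality, it raises the error by $O(1/K)$. Since $\Lambda$ is continuous and $K$ is arbitrary, it suffices to treat automata with at most $K/\Delta^2$ epochs.

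Choose a subsequence that realizes $\liminf\bar v$ and satisfies Lemma 6. Define a measure $\mu$ by

$$\int f\,d\mu=E\big[e^{-V/2}\,C(\sqrt A)\,f(\sqrt A)\big].$$

By (6) and the independence of $R$, it is a probability measure.

Every decision is wrong for at least one value of $\theta$. Lemma 3, applied to the two error events with $k=1$, therefore gives

$$\delta\ge\tfrac12E\big[e^{-V/2-Y}\big]=\tfrac12E\big[e^{-V/2}(C-S)(\sqrt A)\big]=\int h\,d\mu .$$

Next apply Lemma 3 to $G=\min\{v_\tau,k\}/k$, and let $k\to\infty$ after $\Delta\to0$. Using (6) and $E[zR\sinh(zR)]=zC'(z)$, we get

$$\liminf\bar v\ge E[e^{-V/2}\,V\cosh Y]=E[e^{-V/2}\,Y\sinh Y]=\int m\,d\mu .$$

Finally, Lemma 1 and Jensen's inequality give

$$\int m\,d\mu=\int\Lambda(h)\,d\mu\ge\Lambda\Big(\int h\,d\mu\Big)\ge\Lambda(\delta).\qquad∎$$

**Proof of Theorem 2:** Take any sequence of environments from $\mathcal E_\Delta$, and draw an infinite sequence of responses for each action in advance. Let $X_k$ be the number of rewards among the first $k$ responses of the better contender, minus the same number for the other contender.

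Put $k_0=\lceil D^{1/4}\rceil$. Let $\Gamma'$ be the event that the following two statements hold.

(i) For all $k\ge k_0$, the mean of the first $k$ responses of every action is within $g/2$ of its reward probability.

(ii) The walk $X$ takes both positive and negative values in $[k_0,Z]$.

By Hoeffding's inequality, (i) fails with probability exponentially small in $k_0$. By Pinsker's inequality, the first $Z$ steps of $X$ are within total variation $O(\Delta\sqrt Z)=O(D^{-1/4})$ of the symmetric walk obtained when $d_1=d_2=d$. For that walk, reflection shows that (ii) fails with probability $O((E|X_{k_0}|+1)/\sqrt Z)=O(D^{-1/8})$. Since $\tau=O(D\ln D)$ always, the complement of $\Gamma'$ contributes $o(D)$ to $E\tau$.

Let $\kappa$ be the first $k\ge Z+D$ such that $X$ and the tie rule favor the same contender in all the rounds $k-D,\dots,k$. On $\Gamma'$, the pair consists of the contenders, and no outsider leads after round $k_0$. So on $\Gamma'$ the automaton converges to the favored contender at time $\tau=(r-2)Z+2\kappa$, unless the limit on the number of rounds intervenes.

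By Donsker's theorem, the process $\frac{\Delta}{2\sigma^2}X_{\lfloor2\sigma^2s/\Delta^2\rfloor}$ converges in law to a Brownian motion $\xi(s)$ with drift 1. Let $H$ be the first time at which an excursion of $\xi$ from zero reaches age $z^2$. Almost surely, $\xi$ takes both signs near each of its zeros and has no excursion of length exactly $z^2$. Hence $\Delta^2\kappa/(2\sigma^2)$ and the favored sign converge jointly in law to $H$ and $\operatorname{sgn}\xi(H)$.

From any position, $X$ keeps a strict sign throughout the second half of the next $2D$ rounds with probability bounded away from zero. So $\kappa/D$ has uniformly geometric tails. The limit on the number of rounds is therefore negligible, and the normalized mean time tends to $EH<\infty$.

For Brownian motion *without* drift, $\xi(H)$ has the law of $\pm zR$, with a fair sign, and the sign, $R$, and $H$ are independent [14]. Let $w$ be the mean of $e^{-H/2}$ in that case. The likelihood ratio for drift 1 at time $H$ is $e^{\xi(H)-H/2}$. Since $H$ is finite under drift 1, we get $wC(z)=1$. Under drift 1, it follows that

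$$\Pr\{\xi(H)<0\}=\tfrac w2\,Ee^{-zR}=h(z),\qquad EH=E\xi(H)=w\,E[zR\sinh(zR)]=m(z).$$

The sequence of environments was arbitrary, so these are the limits of $\mathrm{err}_\Delta$ and $T_\Delta$.

Now take any stationary environment whose two best reward probabilities differ by $u>0$. An error requires some estimate based on at least $Z$ responses to be off by at least $u/2$. By the strong law, this has vanishing probability as $D\to\infty$. Convergence always occurs within $rZ+2\lceil D\ln D\rceil$ iterations, so the automaton is epsilon-optimal. ∎

**Proof of Theorem 3:** The top subautomaton needs at least $n/2$ rewards to reach an end state. An iteration is rewarded with probability at most $d_0+o(1)$. Hence

$$T_L\ge L/(8\sigma^2d_0). \tag{10}$$

Cut the run off after $n$ epochs, so that Lemmas 3–5 apply, and work under $Q$. The constants below do not depend on $L$, which is taken large.

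During the first $k_1=\lceil\Delta^{-2}\rceil$ epochs, every branch probability is $1/2+O(1/L)$. So w.h.p., after these epochs all the outsiders are old and $v\ge c_1>0$. Also $v_\tau\le c_2L$ w.h.p. By reflection, the event

$$1\le B(s)\le L^{2/3}\quad\text{for all }s\in[c_1/2,\,2c_2L]$$

has probability at least $c_3L^{-1/2}$. On this event, apart from a set of vanishing probability, $a_1$ is the sole leader after epoch $k_1$ and $x_\tau\le L^{2/3}+1$. The HDPN then converges to $a_1$ within $n/2+2k_1<n$ epochs.

Let the paths to $a_1$ and $a_2$ part at level $l$. The subautomaton at that node reaches its end state within $n/2^l+k_1$ epochs after epoch $k_1$, and $a_2$ is not selected after that. Until then, this subautomaton and those below it on the path to $a_2$ are displaced toward $a_2$ by at most $k_1$ steps. So $a_2$ has probability at most $(1+O(1/L))\,2^{l-1}/r$. Lemma 4(d) now gives

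$$v_\tau\le\frac{\Delta^2N_2}{\sigma^2}\le\big(1+O(1/L)\big)\frac{L}{2\sigma^2rd_*}.$$

Convergence to $a_1$ is an error when $\theta=-1$. By Lemma 3,

$$\delta_L\ge c_3L^{-1/2}\exp\left(-L^{2/3}-1-\big(1+O(1/L)\big)\frac{L}{4\sigma^2rd_*}\right).$$

By Lemma 1, $\Lambda(\delta_L)\le(1+o(1))L/(2\sigma^2rd_*)$. Combining this with (10) proves the theorem. ∎
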